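\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PM}{{\mathbf P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[A prophet inequality for the variation]{Stopping times approach to truncated variation: a sharp prophet inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G17, 60G40, 60G22, 60G42, 60E15}
\keywords{truncated variation, stopping times, prophet inequality, L\'epingle's inequality, fractional Brownian motion}

\begin{abstract}
For $0<q<1$ we construct a symmetric sequence norm, slightly weaker than that of $\ell^{1/q}$, with the following property. Every finite adapted sequence in a separable metric space admits stopping times along which its $1/q$-variation dominates its variation in this norm over all partitions. The domination holds in distribution, and also pathwise with probability at least $1-\eps$, with constants depending only on $q$ and $\eps$. No integrability or martingale property is assumed, and no stronger symmetric norm has this property. For real c\`adl\`ag processes we obtain tail and moment bounds for the truncated variation at all levels at once. We also find the strongest symmetric norm in L\'epingle's inequality and describe, up to a constant factor, all sequences dominated by increments of a fractional Brownian path.
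\end{abstract}

\maketitle

\section{Introduction}

Consider a real c\`adl\`ag process $X(t)$, $t\in[0,1]$. Its truncated variation at the level $c>0$ is
$$
TV^c(X)=\sup_n\ \sup_{0\le t_0<\dots<t_n\le 1}\ \sum_{i=1}^n\big(|X(t_i)-X(t_{i-1})|-c\big)_+ .
$$
For continuous semimartingales $c\,TV^c(X)$ tends a.s.\ to the quadratic variation as $c\downarrow0$, see \cite{LM}. Bednorz and \L ochowski \cite{BL15} obtained concentration of $TV^c$ for exponentially integrable increments. In \cite{BL16}, aiming at heavy tails, they showed that
\begin{equation}\label{eq:inc}
\|X(t)-X(s)\|_k\le Ck^p|t-s|^q,
\end{equation}
together with a condition on the tails of the increments, gives $\|c^{1/q-1}TV^c(X)\|_k\le Kk^{p/q}$ for each fixed $c$. This leaves two questions. How much integrability is really needed? Does the bound hold for all $c$ at once, as the result of \cite{LM} suggests? Condition (\ref{eq:inc}) alone does not give such uniformity, even if it holds for every $k$. An example closes Section \ref{sect2}.
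\smallskip

\noindent
We show that both questions have a general answer if the increments are tested at stopping times. For every adapted real c\`adl\`ag process, $0<q<1$ and $\lambda>0$,
\begin{equation}\label{eq:intro}
\PM\Big(\sup_{c>0}c^{\frac1q-1}TV^c(X)>K\lambda\Big)\le 2\sup_\tau\PM\Big(\sum_i|X(\tau_i)-X(\tau_{i-1})|^{\frac1q}>\lambda\Big),
\end{equation}
where $\tau$ runs over finite nondecreasing sequences of stopping times in $[0,1]$ and $K$ depends only on $q$. In the language of \cite{KS} this is a prophet inequality: the partitions on the left are chosen knowing the whole path, and those on the right are chosen as the path unfolds.

Inequality (\ref{eq:intro}) follows from Theorem \ref{thm1}. That theorem concerns processes in metric spaces, uses a single sequence of stopping times, and measures the prophet's increments in a symmetric norm $\|\cdot\|_{1-q,q}$. Theorem \ref{thm2} shows that in this generality the norm is the strongest possible, for every $q$. For $q=1/2$ the norm of a sequence $a_i\downarrow0$ is finite exactly when
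\begin{equation}\label{eq:bm}
\sum_i\frac{a_i^2}{\log\big(e+1/(\sqrt i\,a_i)\big)}<\infty .
\end{equation}
By Theorem \ref{thm3}, (\ref{eq:bm}) is also necessary and sufficient for a Brownian path to have, for some $\kappa>0$, increments of sizes at least $\kappa a_i$ over non-overlapping intervals. That theorem covers every fractional Brownian motion.
\smallskip

\noindent
The closest earlier result is due to Zorin-Kranich \cite[Section 2]{ZK}. He bounded pathwise the $r$-variation of an adapted process in a metric space by a series of $\rho$-variations along stopping times, for $\rho<r$. Theorems \ref{thm1} and \ref{thm2} determine what remains true at $r=\rho=1/q$. For martingales, L\'epingle \cite{Lep} treated $r>2$. The usual endpoint is the jump inequality of Pisier and Xu \cite{PX} and Bourgain \cite{Bou}, see also \cite{JSW,MSZ}, in which the supremum over the size of the jumps stays outside the expectation. Another endpoint is Taylor's variation \cite{Tay} with the function $x^2/\log\log(1/x)$. It passes from Brownian motion to real martingales by embedding \cite{Mon}, and it has Gaussian versions \cite{KK,BW}. Our norm controls both endpoints and is strictly stronger than the two together. For general processes there is no Brownian embedding, and we construct a substitute for the Brownian clock from an optimal stopping problem.

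Several tools are borrowed. Sorting intervals by length comes from \cite{BL15,BL16}. The quantity $B$ in Lemma \ref{lem2} is a variant of the Besov--Orlicz norms studied for Gaussian processes in \cite{CKR}. The count of fast steps in Lemma \ref{lem3} follows the exit time argument of \cite{BB}; see \cite{Le} for related John--Nirenberg inequalities. Lemma \ref{lem4} uses Lenglart's domination argument \cite{Len}, and Corollary \ref{cor3} uses Yao's minimax principle \cite{Yao}.

\section{The stopping times control}\label{sect2}

Fix $0<q<1$ and $p>0$. Unless stated otherwise, $K$ denotes a constant which depends only on $p,q$ and may change from line to line. Put
$$
h(m)=\inf_{k\ge 2/q}k^pm^{q-1/k},\qquad 0\le m\le1 .
$$
This function is concave, nondecreasing and continuous, and $m^q\le h(m)\le Km^{q/2}$. Moreover
\begin{equation}\label{eq:h}
K^{-1}m^q\log^p(e/m)\le h(m)\le Km^q\log^p(e/m).
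\end{equation}
For the upper bound take $k=\max(2/q,\log(1/m))$, and for the lower one use $e^x\ge K^{-1}(1+x)^p$.

Let $a=(a_i)_{i\ge1}$ tend to zero (finite sequences are padded with zeros), and let $a^*$ be the nonincreasing rearrangement of $(|a_i|)$. We define $\|a\|_{p,q}$ as the infimum of those $\lambda>0$ for which there are $m_j\ge0$ with $\sum_{j\ge0}m_j\le1$ and
\begin{equation}\label{eq:norm}
\sum_{i\le 2^j}a_i^*\le\lambda\,2^{j(1-q)}h(m_j)\qquad\text{for all }j\ge0 .
\end{equation}
The left side is a norm and $h$ is concave, so $\|\cdot\|_{p,q}$ satisfies the triangle inequality. It is \emph{symmetric}, that is, invariant under permutations and changes of signs, and it is nondecreasing in each $|a_i|$. A diagonal choice of $(m_j)$ shows that $\|a\|_{p,q}$ is the supremum of the norms of the finite sections of $a$.

\begin{lema}\label{lem1}
\textup{(i)} If $\sum_{2^j\le i<2^{j+1}}a_i^*\le2^{j(1-q)}h(m_j)$ for all $j$, where $\sum m_j\le1$, then $\|a\|_{p,q}\le K$. In particular $\|a\|_{p,q}\le K\|a\|_{\ell^{1/q}}$.

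\textup{(ii)} If $\|a\|_{p,q}\le1$, then $a_i^*\le Ki^{-q}$ and
$$
\sup_{c>0}c^{\frac1q-1}\sum_i(|a_i|-c)_+\le K,\qquad
\sum_i\frac{|a_i|^{1/q}}{(\log\log(e^e+1/|a_i|))^{p/q}}\le K .
$$

\textup{(iii)} If $0<a_i\downarrow0$, then $\|a\|_{p,q}<\infty$ if and only if
$$
\sum_i\frac{a_i^{1/q}}{\log^{p/q}\big(e+1/(i^qa_i)\big)}<\infty .
$$
\end{lema}

\begin{proof}
(i) Let $\theta=2^{q-1}$ and $m'_l=(1-\theta)\sum_{j\le l}\theta^{l-j}m_j$, so that $\sum m'_l\le1$. By concavity
$$
\sum_{i\le2^l}a_i^*\le2^{l(1-q)}\sum_{j\le l}\theta^{l-j}h(m_j)\le(1-\theta)^{-1}2^{l(1-q)}h(m'_l).
$$
If $\|a\|_{\ell^{1/q}}\le1$, take $m_j=\sum_{2^j\le i<2^{j+1}}(a_i^*)^{1/q}$ and use H\"older's inequality.

(ii) Take $\lambda=2$ in (\ref{eq:norm}). Then $a_i^*\le2\cdot2^{-jq}h(m_j)$ for $2^j\le i<2^{j+1}$. Hence $a_i^*\le Ki^{-q}$, and summing this over $i\le(K/c)^{1/q}$ gives the first displayed bound. By (\ref{eq:h}) the second sum is at most
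$$
K\sum_{j\ge0}m_j\Big(\frac{\log(e/m_j)}{\log(j+2)}\Big)^{p/q}.
$$
A term with $m_j\ge(j+2)^{-3}$ is at most $Km_j$. Any other term is at most $K\sqrt{m_j}\le K(j+2)^{-3/2}$.

(iii) Let $y_j=2^{jq}a_{2^j}$. By (i) and (\ref{eq:norm}), the norm is finite if and only if $y_j\le\lambda h(m_j)$ for some $\lambda$ and some $(m_j)$ with $\sum m_j\le1$. The function $\psi(y)=y^{1/q}\log^{-p/q}(e+1/y)$ is increasing, $\psi(2y)\le K\psi(y)$, and $\psi(h(m))$ is comparable to $m$. So the condition is equivalent to $\sum_j\psi(y_j)<\infty$, and by condensation to $\sum_i\psi(i^qa_i)/i<\infty$.
\end{proof}

The converse of (ii) is false. A sequence made of $2^j$ entries equal to $2^{-jq}$ for each $j$ in a sufficiently sparse infinite set satisfies all the bounds in (ii), but has infinite norm.

For a pseudometric $d$ on a subset of the real line we set
$$
V_{p,q}(d)=\sup_n\sup_{t_0<\dots<t_n}\big\|(d(t_{i-1},t_i))_{i=1}^n\big\|_{p,q}.
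$$
For a process $X$ in a metric space, $V_{p,q}(X)$ means $V_{p,q}(d)$, where $d(s,t)$ is the distance between $X(s)$ and $X(t)$. For real $X$, Lemma \ref{lem1}(ii) gives
\begin{equation}\label{eq:tv}
\sup_{c>0}c^{\frac1q-1}TV^c(X)\le K\,V_{p,q}(X)^{1/q}.
\end{equation}

Let $\F_0\subset\dots\subset\F_N$ be a filtration, $N\ge1$. A \emph{sampling} is a random set $S\subset\{0,\dots,N\}$ which contains $0$ and $N$ and satisfies $\{t\in S\}\in\F_t$ for all $t$. Equivalently, it is the set of values of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_N=N$. We write
$$
W_S=W_S(d)=\Big(\sum_id(\tau_{i-1},\tau_i)^{1/q}\Big)^q .
$$

\begin{theo}\label{thm1}
For $0<q<1$ and $0<\eps<1$ there is $K=K(q,\eps)$ with the following property. For every adapted sequence $X(0),\dots,X(N)$ in a separable metric space there is a sampling $S$ such that $V=V_{1-q,q}(X)$ satisfies
\begin{equation}\label{eq:main1}
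\PM(V\le KW_S)\ge1-\eps
\end{equation}
and
\begin{equation}\label{eq:main2}
(1-\eps)\,\PM(V>K\lambda)\le\PM(W_S>\lambda)\qquad\text{for all }\lambda>0 .
\end{equation}
\end{theo}

The proof uses three lemmas. The first is deterministic and holds for every $p$. Let $I_{n,i}=[i2^{-n},(i+2)2^{-n})$ for $n\ge0$ and $0\le i<2^n$.

\begin{lema}\label{lem2}
Let $d$ be a pseudometric on $T\subset[0,1]$, let $\xi_{n,i}=2^{nq}\diam_d(T\cap I_{n,i})$, and
$$
B=\sup_{k\ge2/q}\ \sup_{n\ge0}\ k^{-p}\Big(2^{-n}\sum_i\xi_{n,i}^k\Big)^{1/k}.
$$
Then $V_{p,q}(d)\le KB$.
\end{lema}

\begin{proof}
Consider at most $M$ non-overlapping intervals $[s,t]$ with endpoints in $T$ and total length $m>0$. We claim that
\begin{equation}\label{eq:family}
\sum d(s,t)\le KBM^{1-q}h(m).
\end{equation}
Let $M_n$ be the number of these intervals with $2^{-n-1}<t-s\le2^{-n}$. Then $M_n\le\min(M,2^{n+1}m)$. Such an interval lies in $I_{n,i}$ for $i=\lfloor2^ns\rfloor$, and each $i$ arises at most twice. For $k\ge2/q$, H\"older's inequality bounds the contribution of this class by
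$$
2^{-nq}M_n^{1-1/k}\Big(2\sum_i\xi_{n,i}^k\Big)^{1/k}\le2Bk^p\,2^{-n(q-1/k)}M_n^{1-1/k}.
$$
Since $q-1/k\ge q/2$, the sum over $n$ is at most
\begin{align*}
&4Bk^p\Big(m^{1-1/k}\sum_{2^n<M/m}2^{n(1-q)}+M^{1-1/k}\sum_{2^n\ge M/m}2^{-n(q-1/k)}\Big)\\
&\qquad\le KBM^{1-q}k^pm^{q-1/k}.
\end{align*}
The infimum over $k$ gives (\ref{eq:family}).

Now take any partition and number its intervals by decreasing $d(s,t)$. Let $m_j$ be the total length of the intervals with numbers in $[2^j,2^{j+1})$. Then $\sum m_j\le1$, and we conclude by (\ref{eq:family}) with $M=2^j$ and Lemma \ref{lem1}(i).
\end{proof}

Until the end of the proof of Theorem \ref{thm1} we take $p=1-q$ and write $V$ for $V_{1-q,q}$. We call a random pseudometric $d$ on $\{0,\dots,N\}$ \emph{adapted} if $d(s,t)$ is $\F_{s\vee t}$-measurable.

\begin{lema}\label{lem3}
Let $d$ be adapted and $J_t=\sum_{1\le s\le t}d(s-1,s)^{1/q}$. Let $A$ be predictable, integrable and nondecreasing, with $A_0=0$. Assume that for all $t$ and all stopping times $t\le\tau\le N$
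\begin{equation}\label{eq:dom}
\E[d(t,\tau)^{1/q}\mid\F_t]\le\E[A_\tau-A_t\mid\F_t].
\end{equation}
Then for all $L,u>0$
$$
\PM\big(V(d)>KuL^q,\ A_N+J_N\le L\big)\le u^{-2/q}.
$$
\end{lema}

\begin{proof}
By homogeneity we may take $L=1/2$. We use the adapted, strictly increasing clock $C_t=A_t+J_t+t/(2N)$.

Fix $I=[a,a+\delta)$ and let $D=\{t:C_t\in I\}$. With $\min\emptyset=\infty$, put
$$
\sigma=\min\{t:C_t\ge a\}\wedge N,\qquad\eta=\min\{t:C_t\ge a+\delta\}\wedge N .
$$
The set $D$ is either empty (with diameter $0$) or an interval of integers starting at $\sigma$, and $\diam_dD$ is $\F_\eta$-measurable. We first show that for every integer $r\ge1$
\begin{equation}\label{eq:osc}
\PM\big(\diam_dD>68\,r^{1-q}\delta^q\mid\F_\sigma\big)\le4^{-r}.
\end{equation}
Let $\lambda=(16\delta/r)^q$, $\sigma_0=\sigma$ and $\sigma_j=\min\{t>\sigma_{j-1}:d(\sigma_{j-1},t)\ge\lambda\}$. Call the step $j$ \emph{fast} if $\sigma_j\le N$ and $A_{\sigma_j}-A_{\sigma_{j-1}}\le\delta/r$. For a fixed $t$, the time
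$$
\nu=\max\{s\in[t,N]:A_s-A_t\le\delta/r\}
$$
is a stopping time, because $A$ is predictable. On $\{\sigma_{j-1}=t\}$ apply (\ref{eq:dom}) to $\sigma_j\wedge\nu$. It follows that, given $\F_{\sigma_{j-1}\wedge N}$, the step $j$ is fast with probability at most $\lambda^{-1/q}\delta/r=1/16$.

If $\sigma_{2r}\in D$, then $A_{\sigma_{2r}}-A_\sigma<\delta$, so at least $r$ of the first $2r$ steps are fast. Given $\F_\sigma$, this has probability at most $\binom{2r}{r}16^{-r}\le4^{-r}$. If $\sigma_{2r}\notin D$, then each $t\in D$ satisfies $\sigma_j\le t<\sigma_{j+1}$ for some $j<2r$. Since $J_t-J_\sigma<\delta$, H\"older's inequality gives
$$
d(\sigma,t)\le(j+1)\lambda+\sum_{i=1}^jd(\sigma_i-1,\sigma_i)\le2r\lambda+(2r)^{1-q}\delta^q\le34\,r^{1-q}\delta^q .
$$
This proves (\ref{eq:osc}).

For $I=I_{n,i}$ denote these objects by $D_{n,i}$, $\sigma_{n,i}$, $\eta_{n,i}$, and put
$$
\xi_{n,i}=2^{nq}\diam_dD_{n,i},\qquad Y_{n,i}=\exp\Big(\tfrac12(\xi_{n,i}/136)^{\frac1{1-q}}\Big).
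$$
By (\ref{eq:osc}), $\E[Y_{n,i}^2\mid\F_{\sigma_{n,i}}]\le\sum_{r\ge0}e^{r+1}4^{-r}\le9$. We have $\eta_{n,i}=\sigma_{n,i+2}$. Hence, for fixed $n$ and fixed parity of $i$, the variables $Y_{n,i}-\E[Y_{n,i}\mid\F_{\sigma_{n,i}}]$ are martingale differences. Therefore
$$
\Big\|\Big(2^{-n}\sum_iY_{n,i}-3\Big)_+\Big\|_2\le6\cdot2^{-n/2},
$$
and $Z=\sup_n2^{-n}\sum_iY_{n,i}$ satisfies $Z\ge1$ and $\E Z\le24$.

On the event $\{A_N+J_N\le1/2\}$ the map $t\mapsto C_t$ carries $d$ to a subset of $[0,1]$, and we apply Lemma \ref{lem2} there. Since $\xi_{n,i}^k\le(Kk^{1-q})^kY_{n,i}$, we get
$$
V(d)\le K\sup_{k\ge2/q}Z^{1/k}=KZ^{q/2}.
$$
Markov's inequality completes the proof.
\end{proof}

Next we construct a process $A$ for an arbitrary $d$, together with a sampling which detects when $A_N+J_N$ is large.

\begin{lema}\label{lem4}
There is $K_0=K_0(q,\eps)$ such that every adapted $d$ admits a sampling $S$ with
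$$
\PM\big(V(d)>K_0,\ W_S(d)<1/2\big)\le\eps .
$$
\end{lema}

\begin{proof}
Let $d'=d\wedge1$ and $\rho=(d')^{1/q}$. Define by backward induction $U_N=0$ and
$$
U_t=\esssup_{t<\tau\le N}\E[\rho(t,\tau)+U_\tau\mid\F_t],
$$
where $\tau$ runs over stopping times. This is an optimal stopping problem with bounded reward and finite horizon, so the supremum is attained at a stopping time $\gamma_t>t$. Set $\gamma_N=N$. The choice $\tau=t+1$ shows that $U$ is a supermartingale. Let $A$ be its compensator:
$$
A_0=0,\qquad A_{t+1}-A_t=U_t-\E[U_{t+1}\mid\F_t]\ge0 .
$$
Since $U+A$ is a martingale, the pair $d'$, $A$ satisfies (\ref{eq:dom}), with equality for $\tau=\gamma_t$.

Let $\tau_0=0$, $\tau_{i+1}=\gamma_{\tau_i}$ and $G_i=\sum_{1\le j\le i}\rho(\tau_{j-1},\tau_j)$. Then $\tau_N=N$, and by the equality case $G_i-A_{\tau_i}$ is an $(\F_{\tau_i})$-martingale. Stop it at $\iota=\min\{i:G_i\ge1\}\wedge N$. As $\rho\le1$, we get $\E A_{\tau_\iota}=\E G_\iota\le2$, and so
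\begin{equation}\label{eq:e1}
\PM(G_N<1,\ A_N>6/\eps)\le\eps/3 .
\end{equation}
Let $J_t=\sum_{1\le s\le t}\rho(s-1,s)$. By the pigeonhole principle there is a number $\theta\in\{2,4,\dots,2\lceil3/\eps\rceil\}$ with
\begin{equation}\label{eq:e2}
\PM(\theta\le J_N<\theta+2)\le\eps/3 .
\end{equation}
By Lemma \ref{lem3} there is $K_1=K_1(q,\eps)$ with
\begin{equation}\label{eq:e3}
\PM\big(V(d')>K_1,\ A_N\le6/\eps,\ J_N<\theta\big)\le\eps/3 .
\end{equation}

For $t\ge1$ let $t^-$ be the largest $\tau_i$ smaller than $t$. Define
$$
\nu=\min\{t\ge1:J_t\ge\theta\ \text{ or }\ d(t^-,t)\ge1/2\},
$$
and let $S$ consist of $\tau_0,\dots,\tau_N$ and of all $t$ with $\nu\le t\le N$. This is a sampling. Suppose that $W_S(d)<1/2$ and that none of the events in (\ref{eq:e1})--(\ref{eq:e3}) occurs. It remains to bound $V(d)$.

If $\nu\le N$, then $\nu^-$ and $\nu$ are consecutive in $S$, so $d(\nu^-,\nu)<1/2$. Hence $\theta\le J_\nu<\theta+1$. Also $J_N-J_\nu\le W_S^{1/q}<1$. This is the excluded event in (\ref{eq:e2}).

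Thus $\nu=\infty$. Consequently $J_N<\theta$ and $G_N\le W_S^{1/q}<1$, so $A_N\le6/\eps$ and $V(d')\le K_1$. Moreover $d(t^-,t)<1/2$ for all $t$, which gives $d(t-1,t)<1$ for all $t$. Put $s_0=0$ and $s_j=\min\{t>s_{j-1}:d(s_{j-1},t)\ge1\}$. By Lemma \ref{lem1}(ii) applied to $d'$, at most $K_2=K_2(q,\eps)$ of the times $s_1,s_2,\dots$ are finite. For these $d(s_{j-1},s_j)<2$. The diameter of $d$ is therefore at most $4K_2+2$. Hence $d\le(4K_2+2)d'$ and $V(d)\le K_0:=(4K_2+2)K_1$.
\end{proof}

Lemma \ref{lem4} assumes nothing about the probability measure. We may therefore apply it after conditioning on the final size of the variation.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $d$ be the adapted pseudometric induced by $X$. Let $V[s,t]$ be its variation on $\{s,\dots,t\}$, and let $b=\|(1,0,0,\dots)\|_{1-q,q}$. Then $b\,d(s,t)\le V[s,t]$, with equality for $t=s+1$. The inequality $d(s,t)\le d(s\wedge v,t\wedge v)+d(s\vee v,t\vee v)$ and the triangle inequality for the norm give
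\begin{equation}\label{eq:sub}
V[s,t]\le V[s,v]+V[v,t]\qquad\text{for }s\le v\le t .
\end{equation}
For $j\in\mathbb Z$ put
$$
\sigma_j=\min\{t:V[0,t]>4^j\}\wedge N,\qquad\Omega_j=\{4^{j+1}<V\le4^{j+2}\}.
$$
Let $\pi_j(t)=(t\vee\sigma_j)\wedge\sigma_{j+1}$ and $d_j(s,t)=d(\pi_j(s),\pi_j(t))$. This pseudometric is adapted. Indeed, for $s\le t$ it vanishes on $\{\sigma_j>t\}$, while on $\{\sigma_j\le t\}$ both arguments are $\F_t$-measurable and at most $t$. Clearly $V(d_j)=V[\sigma_j,\sigma_{j+1}]$.

If $\PM(\Omega_j)>0$, apply Lemma \ref{lem4} to $K_04^{-j}d_j$, with the same filtration and the measure $\PM(\cdot\mid\Omega_j)$. We get a sampling $S_j$ such that
\begin{equation}\label{eq:level}
\PM\Big(V[\sigma_j,\sigma_{j+1}]>4^j,\ W_{S_j}(d_j)<\frac{4^j}{2K_0}\ \Big|\ \Omega_j\Big)\le\eps .
\end{equation}
We use everywhere defined $\F_t$-measurable versions of the conditional expectations, so $S_j$ is a sampling on the whole probability space. If $\PM(\Omega_j)=0$, let $S_j=\{0,N\}$. Define
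$$
S=\{0,N\}\cup\bigcup_{j\in\mathbb Z}\Big(\{\sigma_j\}\cup\big(S_j\cap(\sigma_j,\sigma_{j+1})\big)\Big).
$$
This is a sampling, and $S\cap[\sigma_j,\sigma_{j+1}]=\pi_j(S_j)$. Hence $W_S(d)\ge W_{S_j}(d_j)$ for every $j$.

Consider now the part of $\Omega_j$ where $V[\sigma_j,\sigma_{j+1}]\le4^j$. There $\sigma_j\ge1$, $V[0,\sigma_j-1]\le4^j$ and $V[0,\sigma_{j+1}]>4^{j+1}$. By (\ref{eq:sub}), $b\,d(\sigma_j-1,\sigma_j)>2\cdot4^j$. The point $s$ of $S$ preceding $\sigma_j$ satisfies $b\,d(s,\sigma_j-1)\le4^j$. Thus $W_S\ge d(s,\sigma_j)>4^j/b$. Together with (\ref{eq:level}) this gives, for $K=16\max(2K_0,b)$,
$$
\PM\big(\Omega_j\cap\{KW_S\ge4^{j+2}\}\big)\ge(1-\eps)\PM(\Omega_j).
$$
Summing over all $j$ proves (\ref{eq:main1}), since the case $V=0$ is trivial. The sets $\Omega_j$ with $4^{j+2}>K\lambda$ cover $\{V>K\lambda\}$, and summing over these $j$ proves (\ref{eq:main2}).
\end{proof}

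We turn to consequences. If $X$ is right-continuous on $[0,1]$, then $V_{1-q,q}(X)$ is the increasing limit of the variations on the dyadic grids. Apply (\ref{eq:main2}) with $\eps=1/2$ on each grid, integrate in $\lambda$ for the moments, and use (\ref{eq:tv}). This gives the following.

\begin{coro}\label{cor1}
Let $X$ be a real adapted c\`adl\`ag process on $[0,1]$ and $0<q<1$. Then (\ref{eq:intro}) holds, and for every $k>0$
$$
\E\Big(\sup_{c>0}c^{\frac1q-1}TV^c(X)\Big)^k\le2K^k\sup_\tau\E\Big(\sum_i|X(\tau_i)-X(\tau_{i-1})|^{\frac1q}\Big)^k,
$$
where $K=K(q)$. Both bounds also hold with $V_{1-q,q}(X)^{1/q}$ in place of the supremum over $c$.
\end{coro}

For instance, suppose that $\E|X(\tau)-X(\sigma)|^{1/q}\le\E(\tau-\sigma)$ for all stopping times $\sigma\le\tau\le1$. Then $\E\sup_cc^{1/q-1}TV^c(X)\le K$. Only the critical moment $1/q$ is used, and jumps are allowed.

\begin{coro}\label{cor2}
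Let $M$ be a real c\`adl\`ag martingale on $[0,1]$ with $M(0)=0$, and let $M^*=\sup_t|M(t)|$. For $k\ge1$ and $\lambda>0$, with a universal $K$,
$$
\|V_{1/2,1/2}(M)\|_k\le K\sqrt k\,\|M^*\|_k,\qquad\lambda\,\PM\big(V_{1/2,1/2}(M)>\lambda\big)\le K\,\E|M(1)| .
$$
In particular
$$
\tfrac12\|M^*\|_k\le\Big\|\sup_{c>0}\sqrt{c\,TV^c(M)}\Big\|_k\le K\sqrt k\,\|M^*\|_k .
$$
\end{coro}

\begin{proof}
For $q=1/2$, $W_S$ is the square function of the martingale $(M(\tau_i))_i$. The classical inequalities \cite{Bur,Gar} state that $\|W_S\|_k\le K\sqrt k\|M^*\|_k$ and $\lambda\PM(W_S>\lambda)\le3\E|M(1)|$. Corollary \ref{cor1} gives the upper bounds. For the lower bound take $c=M^*/2$.
\end{proof}

The sampling in Theorem \ref{thm1} depends on the law of $X$. Randomization removes this dependence. A \emph{rule} is a set $R$ of finite sequences in a given metric space. It samples $x=(x_0,\dots,x_N)$ at $0$, at $N$, and at those $t$ for which $(x_0,\dots,x_t)\in R$. Write $W_R(x)$ for the resulting value of $W$.

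\begin{coro}\label{cor3}
For every metric space and $q,\eps\in(0,1)$ there is a probability measure $\mu$ on the rules such that every deterministic finite sequence $x$ satisfies
$$
\mu\big\{R:V_{1-q,q}(x)\le K(q,\eps)\,W_R(x)\big\}\ge1-\eps .
$$
\end{coro}

\begin{proof}
Take a finite family of sequences. Repeating their last terms changes neither $V$ nor $W_R$, so we may assume that they have the same length. For any probability distribution on the family, (\ref{eq:main1}) with the natural filtration gives a rule which succeeds with probability at least $1-\eps$. By the minimax theorem for finite games, some mixture of rules succeeds with probability at least $1-\eps$ on each member of the family.

The rules form a compact space in the product topology, and success on a given $x$ depends on finitely many coordinates. So the Radon probability measures which work for $x$ form a weak$^*$ compact set. We have just shown that these sets have the finite intersection property.
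\end{proof}

Deterministic times cannot replace stopping times in Corollary \ref{cor1}. Let $g_n$ be independent standard Gaussian variables and
$$
X(t)=\sum_{n\ge0}g_n2^{-nq}\operatorname{dist}(2^nt,\mathbb Z).
$$
Then (\ref{eq:inc}) holds for all $k$ with $p=1/2$. On each dyadic interval of length $2^{-n}$, the value of $X$ at the midpoint differs from the mean of its values at the ends by $g_n2^{-nq}/2$. For $c=|g_n|2^{-nq}/4$ we get $TV^c(X)\ge2^nc$. Hence $\sup_cc^{1/q-1}TV^c(X)\ge\sup_n(|g_n|/4)^{1/q}=\infty$ a.s.

\section{The optimality of the norm}\label{sect3}

Let $\|\cdot\|_E$ be a symmetric norm on finitely supported sequences. We define $V_E$ in the same way as $V_{p,q}$.

\begin{theo}\label{thm2}
Let $0<q<1$. Suppose that, for some $\eps<1$ and some constant $K_E$, every finite adapted sequence in $\ell^{2/q}$ admits a sampling $S$ with $\PM(V_E\le K_EW_S)\ge1-\eps$. Then $\|a\|_E\le C\|a\|_{1-q,q}$ for some $C$ and all finitely supported $a$.
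\end{theo}

We need a path which realizes every sequence from the unit ball. For a continuous pseudometric $d$ on $[0,1]$ and a closed dyadic interval $Q$ put
$$
\zeta(Q)=\inf_{0<m\le1}\frac{\sup\{d(s,t):s,t\in Q,\ |t-s|\le m|Q|\}}{|Q|^q\,h(m)}.
$$

\begin{lema}\label{lem5}
Let $p,\kappa>0$. Suppose that for every $n\ge0$ at least half of the dyadic intervals $Q$ of length $2^{-n}$ satisfy $\zeta(Q)>\kappa$. Then for every $a\ne0$ with $\|a\|_{p,q}<1$ there are non-overlapping intervals $[s_i,t_i]$ with $d(s_i,t_i)\ge\kappa a_i^*/8$ for all $i$. Consequently, for finitely supported $a$,
\begin{equation}\label{eq:opt}
\|a\|_E\le8\kappa^{-1}V_E(d)\,\|a\|_{p,q}.
\end{equation}
\end{lema}

\begin{proof}
By (\ref{eq:norm}) there are $m_j>0$ with $\sum m_j\le1$ and $a_i^*\le2^{-jq}h(m_j)$ for $2^j\le i<2^{j+1}$. At stage $j=0,1,\dots$ we choose the $2^j$ intervals with these numbers, each of length at most $m_j2^{-j-3}$.

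The earlier stages have produced fewer than $2^j$ intervals, of total length at most $1/8$. They meet the interiors of at most $2^j+2\cdot2^j$ dyadic intervals of length $2^{-j-3}$. At least $4\cdot2^j$ dyadic intervals of this length have $\zeta>\kappa$, so $2^j$ of them are still free. In each we choose $[s,t]$ with $t-s\le m_j2^{-j-3}$ and $d(s,t)>\kappa2^{-(j+3)q}h(m_j)$. This proves the first claim. Inequality (\ref{eq:opt}) follows since a symmetric norm is nondecreasing in each $|a_i|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $p=1-q$ and $r=2/q>2$. Let $\Pi_n$, $n\in\mathbb Z$, be independent Poisson point processes on $[0,\infty)$ with intensities $2^n$, and let $(\F_t)$ be their joint filtration. The points of $\Pi_n$ divide $[0,\infty)$ into gaps $G_{n,i}$, $i\ge0$. Define
$$
X(t)=\big(2^{n(1-q)}|G_{n,i}\cap[0,t]|\big)_{n,i},\qquad d(s,t)=\|X(t)-X(s)\|_{\ell^r}.
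$$
For intensity one, $\sum_i|G_{0,i}\cap[0,t]|^r$ is at most $t^r$, and its mean is at most $(1+t)\Gamma(r+1)$. By scaling and stationarity
\begin{equation}\label{eq:poi}
\E\,d(s,s+\delta)^r\le K\sum_{n\in\mathbb Z}4^{-n}\min\big((2^n\delta)^r,2^n\delta\big)\le K\delta^2 .
\end{equation}
Thus $X$ a.s.\ takes values in $\ell^r$, and it is continuous by dominated convergence. The distance $d(s,t)$ increases with the interval $[s,t]$ and depends only on the Poisson points in it.

We first bound $W_S$. Let $\sigma\le\tau$ be stopping times with values in a finite grid, and let $\Delta=\tau-\sigma$. For $j\in\mathbb Z$ put $o_j=d(\sigma+2^j,\sigma+2^{j+1})$, and let $\Lambda=\sum_{2^j<\Delta}2^{-j}o_j^r$. The event $\{\Delta>2^j\}$ belongs to $\F_{\sigma+2^j}$, so it is independent of $o_j$. By (\ref{eq:poi}),
$$
\E\Lambda\le K\sum_j2^j\PM(\Delta>2^j)\le K\E\Delta .
$$
Also
$$
d(\sigma,\tau)\le\sum_{2^j<\Delta}o_j\le\sum_{2^j<\Delta}(2^j\Lambda)^{1/r}\le K(\Delta\Lambda)^{1/r}.
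$$
Since $1/q=r/2$, the Cauchy--Schwarz inequality gives $\E\,d(\sigma,\tau)^{1/q}\le K\E\Delta$. Therefore $\E W_S^{1/q}\le K$ for every sampling of every dyadic grid of $[0,1]$. By the hypothesis and Markov's inequality, on each grid $V_E\le C$ with probability at least $(1-\eps)/2$, where $C$ does not depend on the grid. Passing to the increasing limit, we see that $V_E(d)$, taken over $[0,1]$, is finite with positive probability.

It remains to check that $d$ a.s.\ satisfies the assumption of Lemma \ref{lem5}. Given $l\ge1$, choose $n$ with $l/8<2^{n-l}\le l/4$. The probability that every dyadic interval of length $2^{-l}$ in $[0,1]$ contains a point of $\Pi_n$ is at most $\exp(-2^le^{-l/4})$, which is summable. On an interval $[s,t]$ of this length without such points,
$$
d(s,t)\ge2^{n(1-q)}2^{-l}\ge2^{-lq}(l/8)^{1-q}.
$$
Also $d(s,t)>0$ whenever $s<t$. By the Borel--Cantelli lemma and (\ref{eq:h}), $\zeta([0,1])>0$ a.s.

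All the variables $\zeta(Q)$ have the same law, and those of one generation are independent. Choose $\kappa_0>0$ with $\PM(\zeta(Q)>\kappa_0)\ge3/4$. By Hoeffding's inequality and the Borel--Cantelli lemma, a.s.\ in all but finitely many generations at least half of the intervals have $\zeta>\kappa_0$. A smaller random $\kappa>0$ works for the remaining generations as well. We conclude by applying (\ref{eq:opt}) to one such path with $V_E(d)<\infty$.
\end{proof}

In particular, the ordinary $1/q$-variation cannot replace $V$ in (\ref{eq:main1}). Indeed, if $a_i^{1/q}=1/(i\log i\log\log i)$ for large $i$, then $a\notin\ell^{1/q}$, while $\|a\|_{1-q,q}<\infty$ by Lemma \ref{lem1}(iii).

Lemmas \ref{lem2} and \ref{lem5} also settle the case of the fractional Brownian motion $X_H$ on $[0,1]$, for which $p=1/2$ and $q=H$. The second bound in (i) below is \cite[Theorem 2]{BL16} with the supremum over $c$ inside the probability.

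\begin{theo}\label{thm3}
Let $H\in(0,1)$.

\textup{(i)} There is $K=K(H)$ such that for $u\ge1$
$$
\PM\big(V_{1/2,H}(X_H)>Ku\big)\le e^{-u^2},\qquad\PM\Big(\sup_{c>0}c^{\frac1H-1}TV^c(X_H)>Ku\Big)\le e^{-u^{2H}}.
$$

\textup{(ii)} Almost surely the following holds for all sequences $0<a_i\downarrow0$ at once. There exist $\kappa>0$ and non-overlapping intervals $[s_i,t_i]\subset[0,1]$ with $|X_H(t_i)-X_H(s_i)|\ge\kappa a_i$ for all $i$ if and only if
$$
\sum_i\frac{a_i^{1/H}}{\log^{1/(2H)}\big(e+1/(i^Ha_i)\big)}<\infty .
$$

\textup{(iii)} A symmetric norm satisfies $\PM(V_E(X_H)<\infty)>0$ if and only if $\|\cdot\|_E\le C\|\cdot\|_{1/2,H}$ for some $C$.
\end{theo}

\begin{proof}
We use Gaussian concentration \cite{LT} in the following form. If a functional $F$ is $L$-Lipschitz in the Cameron--Martin directions, then each of the events $\pm(F-\E F)>Lx$, $x>0$, has probability at most $e^{-x^2/2}$.

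Fix $n$ and, for each $i$, points $s_i<t_i$ of $[0,1]$ in the closure of $I_{n,i}$. Let $g_i=(X_H(t_i)-X_H(s_i))/(t_i-s_i)^H$. The covariance of increments over disjoint intervals is the integral of $H(2H-1)|u-v|^{2H-2}$ over their product. Hence
$$
|\E g_ig_j|\le K(1+|i-j|)^{2H-2}\le K(1+|i-j|)^{H-1},
$$
and the covariance matrix of $(g_i)$ has norm at most $K2^{nH}$. So every $f$ in the unit ball of the Cameron--Martin space satisfies
\begin{equation}\label{eq:cm}
\sum_i\frac{|f(t_i)-f(s_i)|^2}{(t_i-s_i)^{2H}}\le K2^{nH},
\end{equation}
and each term of this sum is at most $1$.

(i) In the notation of Lemma \ref{lem2} let $F_{n,k}=(2^{-n}\sum_i\xi_{n,i}^k)^{1/k}$ for $k\ge2$. This is a seminorm of the path. Each $\xi_{n,i}$ is stochastically dominated by the oscillation of a fractional Brownian motion on $[0,2]$, so $\E F_{n,k}\le K\sqrt k$. By (\ref{eq:cm}) the Lipschitz constant of $F_{n,k}$ is at most $K2^{-n(1-H)/k}$. Thus for $v\ge1$
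$$
\PM\big(F_{n,k}>K(1+v)\sqrt k\big)\le\exp\Big(-\frac{v^2k}2\,4^{n(1-H)/k}\Big)\le\exp\Big(-\frac{v^2}2\big(k+n(1-H)\big)\Big).
$$
The sum over $n\ge0$ and integers $k\ge2$ is at most $Ke^{-v^2}$. Since $F_{n,k}$ increases with $k$, we obtain $\PM(B>Ku)\le e^{-u^2}$ for $u\ge1$. Lemma \ref{lem2} and (\ref{eq:tv}) give (i).

(ii), (iii) We check the assumption of Lemma \ref{lem5}. The $2^l$ normalized increments over the dyadic intervals of length $2^{-l}$ have pairwise correlations at most $\max(0,2^{2H-1}-1)<1$. By Sudakov's minoration \cite{LT} their maximum has mean at least $\beta\sqrt l$, with $\beta=\beta(H)>0$. By concentration it is below $\beta\sqrt l/2$ with probability at most $e^{-\beta^2l/8}$. As before, the Borel--Cantelli lemma and (\ref{eq:h}) give $\zeta([0,1])>0$ a.s., and all $\zeta(Q)$ have the same law.

Choose $\kappa_0>0$ with $\PM(\zeta(Q)\ge2\kappa_0)\ge3/4$. Let $\chi(x)=\min(1,(x/\kappa_0-1)_+)$ and
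$$
\Theta_n=2^{-n}\sum_{|Q|=2^{-n}}\chi(\zeta(Q)).
$$
Then $\E\Theta_n\ge3/4$. Since $h(m)\ge m^H$, adding $f$ to the path changes $\zeta(Q)$ by at most the $H$-H\"older seminorm of $f$ on $Q$. By (\ref{eq:cm}) and the Cauchy--Schwarz inequality, $\Theta_n$ has Lipschitz constant at most $K\kappa_0^{-1}2^{-n(1-H)/2}$. Hence a.s.\ $\Theta_n\ge1/2$ for all large $n$. The assumption of Lemma \ref{lem5} therefore holds a.s.\ with some random $\kappa>0$.

Fix a path for which it holds and $V_{1/2,H}(X_H)<\infty$. If $\|a\|_{1/2,H}<\infty$, Lemma \ref{lem5} provides the intervals required in (ii). Conversely, if such intervals exist, then $\kappa\|a\|_{1/2,H}\le V_{1/2,H}(X_H)<\infty$. Lemma \ref{lem1}(iii) now gives (ii). Part (iii) follows from (i) and (\ref{eq:opt}).
\end{proof}

For $H=1/2$, part (iii) shows that no stronger symmetric norm can be used in Corollary \ref{cor2}. Since $\E W_S^2=1$ for Brownian motion, it also shows that for $q=1/2$ the norm in Theorem \ref{thm1} is optimal already for real Gaussian random walks.

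\end{document}
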